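\documentclass[letterpaper, 11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\avg}{\mathsf{avg}}
\renewcommand{\hat}{\widehat}

\title{Learning Restricted Boltzmann Machines with\\ Arbitrary External Fields: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Goel (2019) proved that greedily maximizing conditional covariance recovers the two-hop neighborhoods of a locally consistent Restricted Boltzmann Machine from $O(\log n)$ samples, whatever the signs of the external fields. We give a short, self-contained proof of this theorem for the same algorithm. The covariance lower bound at its core follows from the mean value theorem and induction on the number of spins. One formula for conditional covariance then controls both the number of greedy steps and the sampling error. The only result we quote is Hoeffding's inequality. The proof also gives a smaller sample bound, and a running time bound that holds on every input.
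\end{abstract}

\section{Introduction}
Latent variables make the structure of a graphical model hard to learn, because summing them out creates high-order interactions among the variables that remain. A basic example is the Restricted Boltzmann Machine (RBM), in which observed spins $X \in \{\pm 1\}^n$ and latent spins $Y \in \{\pm 1\}^m$ have the joint law
\begin{equation}\label{eq:rbm}
\Pr[X = x, Y = y] \propto \exp(x^TJy + h^Tx + g^Ty).
\end{equation}
The learner sees independent copies of $X$ and must find the Markov blanket of each observed spin.

Bresler, Koehler, Moitra and Mossel \cite{bkmm} solved this problem in nearly quadratic time when the interactions $J$ and the external fields $h,g$ are all non-negative. Goel \cite{goel19} allowed fields of any sign, and asked only that the RBM be {\em locally consistent}, meaning that no column of $J$ has entries of both signs. This paper gives a simpler proof of Goel's theorem.

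\paragraph{Our Results.}
We reprove the structural lemma of \cite{goel19}, with $e^{-6\lambda}$ in place of $e^{-12\lambda}$. Here $\alpha$ is a lower bound on the size of a non-zero interaction, and $\lambda$ is an upper bound on the total absolute weight at a node, its field included.

\begin{lemma}[Informal version of Lemma \ref{lem:cov}]
In a locally consistent RBM, two observed spins with a common latent neighbor have covariance at least $\alpha^2 e^{-6\lambda}$, even after conditioning on any other observed spins.
\end{lemma}

From it we derive the learning guarantee.

\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Goel's greedy algorithm finds all Markov blankets of a locally consistent RBM using $O_{\alpha,\lambda}(\log n)$ samples and $O_{\alpha,\lambda}(n^2 \log n)$ time.
\end{theorem}

Theorem \ref{thm:main} contains the main theorem of \cite{goel19} with its stated threshold, sample size and running time. It is also somewhat stronger. The coefficient of $\log n$ in the sample bound is doubly exponential in $\lambda$ in \cite{goel19}, and here it can be taken to be $O(\alpha^{-8}e^{24\lambda})$. A doubly exponential term remains, but it is additive and does not depend on $n$.

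\paragraph{Our Techniques.}
We keep the outline of \cite{goel19}, which goes back to Bresler \cite{bresler}, and replace each of its three technical steps.

The first is the covariance bound. Goel duplicates the model, changes variables, expands in a power series, shows by symmetry that every term is non-negative, and then estimates a numerator and a denominator. We let one spin vary continuously from $-1$ to $1$. This expresses a covariance as a non-negative combination of covariances in a model with one spin fewer, so induction gives the sign and the lower bound together.

The second is the sampling error, which \cite{goel19} controls by comparing ratios of probabilities and bounding their denominators from below. We note that the true and the empirical conditional covariance are the true and the empirical mean of {\em one} bounded function. No ratios appear.

The third is the number of greedy steps, which \cite{goel19} bounds through mutual information and Pinsker's inequality, on the event that the estimates are accurate. We expand a square to see that each step lowers the least-squares error on the sample itself. No probability is involved.

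\paragraph{Related Work.}
The algorithm, and the idea of basing it on a covariance bound, are Goel's. The scheme of growing a superset of the neighborhood, bounding its size by a potential and then pruning it is Bresler's. Goel later treated ferromagnetic Ising and Potts models with latent variables \cite{goel20}, and Goel, Klivans and Koehler \cite{gkk} adapted the algorithm to supervised RBMs. We compare with the proof in \cite{goel19} because we know of no shorter one.

Our ingredients all have precedents. Non-negativity of covariances in a ferromagnet is a case of the FKG inequality \cite{fkg}. Proving such inequalities by induction, differentiating in the variable that is conditioned on, is a classical idea, which we recall from Battle and Rosen \cite{br}. The first equality in \eqref{eq:step} below is equation (3.1) of Adhikari, Brennecke, von Soosten and Yau \cite{absy}, who iterate it to bound spin glass correlations from above. Lower bounds along paths can also be reached through correlation inequalities: van den Berg and Gandolfi \cite{vdbg} prove a triangle inequality for covariances of binary FKG variables, and Wu, Srikant and Ni \cite{wsn} use positive association to bound the dependence of adjacent spins. Conditional variance serves as a potential in the rounding method of Barak, Raghavendra and Steurer \cite{brs}. Formula \eqref{eq:residual} is known in statistics as the double robustness of the expected conditional covariance; see, for example, \cite{lmr}. Our contribution is to combine these ideas into a short proof, which assumes none of the results just listed.

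\section{Preliminaries}
The observed nodes are indexed by $[n]$ and the latent nodes by $[m]$. Logarithms are natural.

\begin{definition}[\cite{goel19}]
The RBM \eqref{eq:rbm} is $(\alpha,\lambda)$-locally consistent if
\begin{itemize}
\item no column of $J$ has both a positive and a negative entry;
\item every non-zero entry of $J$ has absolute value at least $\alpha$;
\item $|h_i| + \sum_j |J_{ij}| \le \lambda$ for each $i \in [n]$, and $|g_j| + \sum_i |J_{ij}| \le \lambda$ for each $j \in [m]$.
\end{itemize}
\end{definition}

The goal is to find, for each $u \in [n]$, the two-hop neighborhood
\[
N_2(u) = \{v \in [n]\setminus\{u\} : J_{uk}J_{vk} \neq 0 \text{ for some } k \in [m]\}.
\]
We take $n \ge 2$ and $0 < \alpha \le \lambda$, since these sets are all empty when $n = 1$ or $\alpha > \lambda$.

Our induction treats observed and latent spins alike, so we use the following class of models.

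\begin{definition}
A $\lambda$-ferromagnet on a finite set $V$ is a law on $\sigma \in \{\pm 1\}^V$ proportional to
\[
\exp\Big(\sum_{\{i,j\}} W_{ij}\sigma_i\sigma_j + \sum_i b_i\sigma_i\Big),
\]
where the first sum is over unordered pairs of distinct nodes, $W_{ij} = W_{ji} \ge 0$, and $|b_i| + \sum_{j \ne i} W_{ij} \le \lambda$ for every $i$.
\end{definition}

{\em Freezing} node $i$ at $t \in [-1,1]$ means replacing $\sigma_i$ by the number $t$ in the exponent. The result is a $\lambda$-ferromagnet on $V \setminus \{i\}$: each other node $j$ loses the interaction $W_{ij}$, and its field changes by $tW_{ij}$, which is no larger in absolute value. For $t = \pm 1$, freezing is the same as conditioning on $\sigma_i = t$.

\paragraph{Remark.} As in \cite{goel19}, we may assume $J \ge 0$, because negating $Y_j$, $g_j$ and the $j$th column of $J$ together does not change the law of $X$. The pair $(X,Y)$ is then a $\lambda$-ferromagnet.

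\section{Conditional Covariance}
For distinct $u,v \in [n]$ and $S \subseteq [n]\setminus\{u,v\}$, the average conditional covariance is
\[
\cov^{\avg}(u,v|S) = \E\big[\cov(X_u,X_v \mid X_S)\big].
\]
We show that this quantity separates two-hop neighbors from other nodes.

\begin{lemma}\label{lem:cov}
In an $(\alpha,\lambda)$-locally consistent RBM, let $v \in N_2(u)$ and $S \subseteq [n]\setminus\{u,v\}$. Then for every $x_S$,
\[
\cov(X_u,X_v \mid X_S = x_S) \ge \alpha^2 e^{-6\lambda}.
\]
\end{lemma}

The conditioned model is a $\lambda$-ferromagnet in which $u$ and $v$ are joined by a path of two edges, each of weight at least $\alpha$. So Lemma \ref{lem:cov} follows from the case $\ell = 2$ of the next statement.

\begin{lemma}\label{lem:path}
In every $\lambda$-ferromagnet, $\cov(\sigma_i,\sigma_j) \ge 0$ for all nodes $i,j$. Moreover, if $i = i_0, i_1, \ldots, i_\ell = j$ is a sequence of distinct nodes, with $\ell \ge 0$, then
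\[
\cov(\sigma_i,\sigma_j) \ge e^{-2\lambda(\ell+1)} \prod_{r=1}^{\ell} W_{i_{r-1}i_r}.
\]
\end{lemma}
\begin{proof}
Given all the other spins, $\sigma_i$ has mean $\tanh(b_i + \sum_{k \ne i} W_{ik}\sigma_k)$. Hence $|\E\sigma_i| \le \tanh\lambda$, and
\begin{equation}\label{eq:var}
\var(\sigma_i) \ge 1 - \tanh^2\lambda = (\cosh\lambda)^{-2} \ge e^{-2\lambda}.
\end{equation}
This proves both claims when $i = j$, and in particular when $|V| = 1$. We continue by induction on $|V|$.

Let $i \ne j$. Write $\E_t$ and $\cov_t$ for mean and covariance in the model with $i$ frozen at $t$, and put $\varphi(t) = \E_t\sigma_j$. In the exponent of that model $t$ multiplies $b_i + \sum_{k \ne i} W_{ik}\sigma_k$, so
\[
\varphi'(t) = \sum_{k \ne i} W_{ik}\,\cov_t(\sigma_k,\sigma_j).
\]
Since $\sigma_i$ takes only two values, $\E[\sigma_j \mid \sigma_i] = \varphi(\sigma_i)$ is an affine function of $\sigma_i$, with slope $(\varphi(1) - \varphi(-1))/2$. By the mean value theorem there is a $t \in (-1,1)$ with
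\begin{equation}\label{eq:step}
\cov(\sigma_i,\sigma_j) = \var(\sigma_i)\,\frac{\varphi(1) - \varphi(-1)}{2} = \var(\sigma_i) \sum_{k \ne i} W_{ik}\,\cov_t(\sigma_k,\sigma_j).
\end{equation}
The frozen model is a $\lambda$-ferromagnet with one node fewer, so by induction every term of the sum is non-negative. This gives the first claim. For the second, keep only the term $k = i_1$, use \eqref{eq:var}, and apply the induction hypothesis to $i_1, \ldots, i_\ell$ in the frozen model.
\end{proof}

\begin{corollary}\label{cor:gap}
In an $(\alpha,\lambda)$-locally consistent RBM, let $u \ne v$ and $S \subseteq [n]\setminus\{u,v\}$.
\begin{enumerate}
\item[(a)] If $v \in N_2(u)$, then $\cov^{\avg}(u,v|S) \ge \alpha^2e^{-6\lambda}$.
\item[(b)] If $N_2(u) \subseteq S$, then given $X_S$, the spin $X_u$ is independent of the remaining observed spins. In particular $\cov^{\avg}(u,v|S) = 0$.
\end{enumerate}
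\end{corollary}
\begin{proof}
For (a), average Lemma \ref{lem:cov} over $x_S$. For (b), sum \eqref{eq:rbm} over $y$ to get
\[
\Pr[X = x] \propto e^{h^Tx}\prod_{j} \cosh\Big(g_j + \sum_i J_{ij}x_i\Big).
\]
A $\cosh$ factor that involves $x_u$ involves no coordinate outside $N_2(u) \cup \{u\}$. So the law of $X_u$ given all other observed spins depends only on $X_{N_2(u)}$.
\end{proof}

\paragraph{Remark.} By the corollary, conditioning on $X_S$ makes $X_u$ independent of the other observed spins exactly when $S \supseteq N_2(u)$. Thus $N_2(u)$ is the Markov blanket of $u$.

\section{Algorithm}
Algorithm \ref{algo:main} is the algorithm of \cite{goel19}.\footnote{The pseudocode there writes $S$ for the conditioning set in the pruning test. The analysis there uses $S \setminus \{v\}$, as we do.} A hat marks a quantity computed under the empirical law of the samples $X^{(1)}, \ldots, X^{(M)}$.

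\begin{algorithm}[ht]
\caption{$\textsc{LearnRBMNbhd}(X^{(1)}, \ldots, X^{(M)}, \tau, u)$}\label{algo:main}
\begin{algorithmic}[1]
\STATE $S := \emptyset$
\WHILE{some $v \notin S \cup \{u\}$ has $\hat{\cov}^{\avg}(u,v|S) \ge \tau$}
\STATE add to $S$ such a $v$ with the largest value of $\hat{\cov}^{\avg}(u,v|S)$
\ENDWHILE
\STATE {\em Pruning:} go through the nodes $v \in S$, deleting $v$ if $\hat{\cov}^{\avg}(u,v|S\setminus\{v\}) < \tau$
\STATE output $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $X^{(1)}, \ldots, X^{(M)}$ be independent samples from an $(\alpha,\lambda)$-locally consistent RBM. Let $0 < \zeta < 1$, $0 < \tau \le \frac{\alpha^2}{2}e^{-6\lambda}$ and $T = \lfloor 1/\tau^2 \rfloor$. If
\begin{equation}\label{eq:M}
M \ge \frac{32}{\tau^2}\Big(\log(1/\zeta) + (T+2)\log n + 2^{T+2}\Big),
\end{equation}
then with probability at least $1-\zeta$, Algorithm \ref{algo:main} outputs $N_2(u)$ for all $u \in [n]$ simultaneously. Whatever the samples are, it takes time $O(TMn)$ for each $u$.
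\end{theorem}

To recover \cite[Theorem 2]{goel19}, take $\tau = \frac{\alpha^2}{2}e^{-12\lambda}$, and set $T^* = 8/\tau^2$ and $L = \log(1/\zeta) + T^*\log n$. That theorem asks for $M = \Omega\big(L\,2^{2T^*}/(\tau^2\delta^{2T^*})\big)$ and promises time $O(T^*Mn)$. The parameter $\delta \in (0,1]$ is a lower bound on conditional probabilities, inherited from \cite{bresler}, and its value will not matter. Since $\alpha \le \lambda$ gives $\tau < 1$, we have $T + 2 \le T^*$ and $L \ge 1$. The right side of \eqref{eq:M} is therefore at most $32(L + 2^{T^*})/\tau^2 \le 32L\,2^{2T^*}/(\tau^2\delta^{2T^*})$, as required.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\E[AB] = \cov(A,B)$ as soon as {\em one} of $A,B$ has mean zero. Applying this conditionally on $X_S$ shows that, for functions $p,q$ of $X_S$,
\begin{equation}\label{eq:residual}
\cov^{\avg}(u,v|S) = \E\big[(X_u - p)(X_v - q)\big] \quad\text{if } p = \E[X_u | X_S] \ \text{ or }\ q = \E[X_v | X_S].
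\end{equation}
This is true under any law, so it also holds with hats. We set empirical conditional means to $0$ at values of $X_S$ that do not occur in the sample.

\paragraph{Closeness of Estimates.} Let $\mathcal{A}$ be the event that
\[
\big|\hat{\cov}^{\avg}(u,v|S) - \cov^{\avg}(u,v|S)\big| < \tau
\]
for all $u \ne v$ and all $S \subseteq [n]\setminus\{u,v\}$ with $|S| \le T$.

\begin{lemma}\label{lem:close}
If \eqref{eq:M} holds, then $\Pr[\mathcal{A}] \ge 1 - \zeta$.
\end{lemma}
\begin{proof}
Put $k = T+2$. At most $n^k2^{2^k}$ functions $f : \{\pm1\}^n \to \{\pm 1\}$ depend on $k$ or fewer coordinates. For each of them, Hoeffding's inequality \cite{hoeffding} states that $\Pr[\hat{\E}f - \E f \ge s] \le e^{-Ms^2/2}$ for $s > 0$. Take $s = \tau/4$. The family is closed under negation, so by \eqref{eq:M} and a union bound, with probability at least $1 - \zeta$ all its members satisfy
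\begin{equation}\label{eq:unif}
|\hat{\E}f - \E f| < \tau/4.
\end{equation}
Fix a sample for which this holds. By taking convex combinations, \eqref{eq:unif} extends to every $[-1,1]$-valued function of at most $k$ coordinates. Now center $x_u$ by its true conditional mean and $x_v$ by its empirical one:
\[
F(x) = \big(x_u - \E[X_u | X_S = x_S]\big)\big(x_v - \hat{\E}[X_v | X_S = x_S]\big).
\]
By \eqref{eq:residual}, $\E F = \cov^{\avg}(u,v|S)$ and $\hat{\E}F = \hat{\cov}^{\avg}(u,v|S)$. Since $F$ depends on at most $k$ coordinates and $|F| \le 4$, we may apply \eqref{eq:unif} to $f = F/4$.
\end{proof}

\paragraph{Upper Bound on Size of $S$.} Let $\Phi(S)$ be the minimum of $\hat{\E}[(X_u - p)^2]$ over all functions $p$ of $X_S$. Then $0 \le \Phi(S) \le 1$, and $\Phi(S) = \hat{\E}[R^2]$ for the residual $R = X_u - \hat{\E}[X_u|X_S]$. Suppose the algorithm adds $v$ to $S$, and let $c = \hat{\cov}^{\avg}(u,v|S) \ge \tau$. By \eqref{eq:residual} with $q = 0$, we have $c = \hat{\E}[RX_v]$. Since $\hat{\E}[X_u|X_S] + cX_v$ is a function of $X_{S \cup \{v\}}$ and $X_v^2 = 1$,
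\[
\Phi(S \cup \{v\}) \le \hat{\E}\big[(R - cX_v)^2\big] = \Phi(S) - c^2 \le \Phi(S) - \tau^2.
\]
So at most $T$ nodes are ever added, on any input.

The algorithm thus conditions on at most $2T+1$ sets, pruning included. For each such set $S$, radix sorting the samples by $X_S$ gives the residuals $R$, and then all the values $\hat{\E}[RX_v]$, in $O(Mn)$ operations. The total time is $O(TMn)$.

\paragraph{Recovery of Two-hop Neighborhood.} Assume that $\mathcal{A}$ holds. Every conditioning set has size at most $T$, so every estimate the algorithm uses has error less than $\tau$. By Corollary \ref{cor:gap}(a) and $\alpha^2e^{-6\lambda} \ge 2\tau$, the estimate for a node of $N_2(u)$ always exceeds $\tau$. Hence the loop cannot end until $S \supseteq N_2(u)$, and pruning deletes no node of $N_2(u)$. When any other $v \in S$ is tested, we therefore have $N_2(u) \subseteq S \setminus \{v\}$. By Corollary \ref{cor:gap}(b) its estimate is below $\tau$, and it is deleted. The output is $N_2(u)$.
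\end{proof}

\section{Conclusions and Open Problems}
Goel's theorem follows from two elementary identities. The recursion \eqref{eq:step} gives the covariance gap, and the residual formula \eqref{eq:residual} gives the analysis of the algorithm. That analysis uses the RBM only through Corollary \ref{cor:gap}, so it applies to any law on $\{\pm1\}^n$ with such a gap.

We have not answered the question, raised in \cite{goel19}, of whether the doubly exponential dependence on $\lambda$ can be avoided altogether. In our bound it comes only from the term $2^{T+2}$ in \eqref{eq:M}, which pays for arbitrary functions of the selected nodes. It would be interesting to know whether a greedy method can work with a smaller class of functions, or with fewer selected nodes.

\end{document}
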